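# When Link Failures Can Destroy or Create Ergodicity: Sharp Thresholds for Chains with Strong Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the effect of independent link failures on a chain of $m\times m$ stochastic matrices, $m\ge3$. The diagonal entries are bounded away from zero, but no steady-state or balance condition is imposed. Suppose that each link fails at time $k$ with probability $p_k<1$, where $\{p_k\}$ is nonincreasing. We prove that every such ergodic chain stays ergodic almost surely if and only if $p_k=O((\ln k)^{-\alpha})$, where $\alpha$ is the largest *even* integer not exceeding $m-2$. Every such non-ergodic chain stays non-ergodic almost surely if and only if the same bound holds with the largest *odd* integer not exceeding $m-2$. Thus the two thresholds differ by exactly one logarithmic factor, and the parity of the number of agents decides which is larger. Sufficiency follows from a one-sided variation inequality for time-inhomogeneous Markov chains. We apply the results to random models, to relative perturbations of the weights, and to equal-neighbor averaging on arbitrary directed graphs.**

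***Index Terms*—Ergodicity, products of stochastic matrices, link failure, consensus, relative perturbation.**

## I. INTRODUCTION

Random link failures are harmless in the most familiar consensus models. Touri and Nedić [9, Lemma 5] considered independent models with the feedback property and a positive common steady state in expectation. They showed that uniform link failures, with probabilities bounded away from one, neither destroy nor create ergodicity. For these models ergodicity is equivalent to infinite flow, and the failures change the expected flows only by bounded factors.

Later work widened the class of models [10], [11], characterized the underlying reciprocity condition [5], and treated link failures in dependent networks [1]. These results still rely on some form of balance. For unbalanced chains, the general tool we know of is the $\ell_1$-approximation lemma [10, Lemma 1], which covers summable failure probabilities.

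We ask what remains of the link failure result of [9] when the steady state is removed. *How rare must failures be so that they cannot destroy the ergodicity of any chain on $m$ agents? How rare must they be so that they cannot create it?* We answer both questions exactly for $m\ge3$, for chains with uniformly positive diagonal entries and nonincreasing failure probabilities $p_k<1$. In each case the condition is $p_k=O((\ln k)^{-\alpha})$, with the following exponents.

| Number of agents $m$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| Failures cannot destroy ergodicity | 0 | 2 | 2 | 4 | 4 | 6 |
| Failures cannot create ergodicity | 1 | 1 | 3 | 3 | 5 | 5 |

The closest quantitative results concern the coin problem. Brody and Verbin [2] and Steinberger [8] showed that the smallest bias detectable by a read-once branching program of constant width $m$ and length $n$ has order $(\ln n)^{2-m}$. Our examples adapt the AND–OR amplification used there, which goes back to Valiant [12]. Those bounds are additive, concern a fixed horizon, and do not distinguish the direction of a change. Our main estimate is multiplicative up to a vanishing error and holds uniformly in the horizon. In one direction it also gains a full logarithm over that scale. For entrywise perturbations of a single matrix see [6], and for stability questions on time-inhomogeneous chains see [7].

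Section II sets up the model and relates ergodicity to the meeting of two random walks. Section III constructs the examples. Section IV proves the one-sided variation inequality, and Section V uses it to obtain sufficiency. Section VI states the main result, the *Parity Theorem*. Section VII gives applications.

**Notation and Basic Terminology.** We write $[m]=\{1,\dots,m\}$. The vectors $e_i$, $e$ and $\mathbf 1_S$ are the $i$th basis vector, the all-ones vector and the indicator of $S\subseteq[m]$. The usual inner product is $\langle\cdot,\cdot\rangle$. Inequalities and scalar functions apply to vectors coordinatewise, and $x_\pm=\max\{\pm x,0\}$. Distances between matrices are measured by the maximum absolute row sum. Time intervals consist of integers. Throughout, $m\ge3$.

## II. PROBLEM FORMULATION AND TERMINOLOGY

A *chain* is a sequence $\{A(k)\}$ of $m\times m$ stochastic matrices. It drives the dynamics $x(k+1)=A(k)x(k)$, and we put $\Phi_A(k,t)=A(k-1)\cdots A(t)$. The chain is *ergodic* if, for each $t$, $\Phi_A(k,t)$ converges to a matrix with equal rows.

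The largest total variation distance between two rows of $\Phi_A(k,t)$ is nonincreasing in $k$. Ergodicity is equivalent to its convergence to zero for each $t$ [3]. Changing finitely many matrices does not affect ergodicity.

*Definition 1:* A chain has *strong feedback* if $A_{ii}(k)\ge\gamma$ for some $\gamma>0$ and all $i,k$.

Fix probabilities $p_k\le\bar p<1$. Let $F_{ij}(k)$, for $i\ne j$ and $k\ge0$, be independent binary variables with $\Pr(F_{ij}(k)=1)=p_k$. Following [9], the *link failure model* of $\{A(k)\}$ is
$$U_{ij}(k)=(1-F_{ij}(k))A_{ij}(k)\quad(i\ne j),\qquad U_{ii}(k)=1-\sum_{j\ne i}U_{ij}(k).\tag{1}$$
Its expected chain is an instance of the following notion.

*Definition 2:* A chain $\{B(k)\}$ is a *$p$-attenuation* of $\{A(k)\}$ if
$$(1-p_k)A_{ij}(k)\le B_{ij}(k)\le A_{ij}(k)\qquad\text{for all }i\ne j\text{ and all }k.$$
In this case $B_{ii}(k)\ge A_{ii}(k)$.

For an integer $w\ge1$, let $\alpha_+(w)$ be the largest even integer and $\alpha_-(w)$ the largest odd integer not exceeding $w$. Then
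$$\alpha_+(1)=0,\qquad\alpha_-(1)=1,\qquad\alpha_\pm(w)=\alpha_\mp(w-1)+1\quad(w\ge2).\tag{2}$$

An *$A$-walk* on $[t,n]$ is a Markov chain $Z(n),Z(n-1),\dots,Z(t)$ that moves from $Z(k+1)=i$ to $Z(k)=j$ with probability $A_{ij}(k)$. Two walks *meet* if they occupy the same state at some common time. Let $M_A(t,n)$ be the minimum, over all pairs of starting states, of the probability that two independent $A$-walks on $[t,n]$ meet. The next lemma is a form of the classical coupling criterion (cf. [4]).

*Lemma 1:* Let $\{A(k)\}$ be a deterministic chain.

- (a) If it is ergodic, then $\liminf_{n\to\infty}M_A(t,n)\ge1/m$ for every $t$.
- (b) If it is not ergodic, then $\sup_{n\ge t}M_A(t,n)\to0$ as $t\to\infty$.
- (c) Let $\{W(k)\}$ be a random chain whose rows, over all times, are independent, with $\mathsf E[W(k)]=A(k)$. It is almost surely ergodic if $\{A(k)\}$ is ergodic, and almost surely non-ergodic otherwise.

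*Proof:* Walks started at $i$ and $j$ coincide at time $t$ with probability $\sum_l[\Phi_A(n,t)]_{il}[\Phi_A(n,t)]_{jl}$. Under ergodicity this converges to the squared Euclidean norm of a stochastic vector, which is at least $1/m$. This proves (a).

Let $\{W(k)\}$ be as in (c). Given $W$, run two $W$-walks independently until they meet, and together afterwards. The conditional probability that they do not meet bounds the total variation distance between the corresponding rows of $\Phi_W(n,t)$. Before meeting, the walks use distinct rows. After averaging over $W$, they therefore move as independent $A$-walks until they meet.

Suppose that $\sup_nM_A(t,n)$ does not tend to zero. Then $M_A$ is at least some $\epsilon>0$ on infinitely many disjoint intervals. By the Markov property, the probability of not meeting on $[t,n]$ tends to zero as $n\to\infty$, for every $t$. The largest row distance is monotone, so $\{W(k)\}$ is almost surely ergodic. Taking $W=A$ proves (b), and using (a) proves the first assertion of (c).

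Finally, ergodicity of $\{W(k)\}$ is a tail event, so it has probability zero or one. In the second case $\Phi_A(n,t)=\mathsf E[\Phi_W(n,t)]$ converges to a matrix with equal rows, as in [9, Lemma 2]. ∎

Part (c) applies to (1). It therefore suffices to compare a deterministic chain with its attenuations.

## III. NECESSARY CONDITIONS ON THE FAILURE PROBABILITIES

We say that *$i$ listens to $j$* when the matrix $I+\frac12e_i(e_j-e_i)^T$ is applied. In the expected failure model, the weight $\frac12$ becomes $(1-p_k)/2$. Let $S_1=ee_2^T$, and let $S_0$ be obtained from $S_1$ by replacing its first row with $e_1^T$.

*Lemma 2:* Let $1\le d\le m-2$, let $L\ge3$ be an integer, and let $p\in[0,\bar p]$. Put
$$u=\min\{p(L/3)^d,\,L/3\}.$$
There is a block of at most $\exp(cL)$ listening steps, where $c=c(m)$, in which agent 2 never listens and which has the following property. Let $X$ be its product, and let $Y$ be its product when the weights are replaced by $(1-p_k)/2$, with arbitrary $p_k\in[p,\bar p]$. Then $(X,Y)$ is within distance $\sigma$ of $(S_1,S_0)$ if $d$ is even, and of $(S_0,S_1)$ if $d$ is odd. Here $\sigma\to0$ as $u\to\infty$, for fixed $m$ and $\bar p$.

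*Proof:* We first allow an ideal instruction, "$i$ copies $j$", which sets $x_i$ equal to $x_j$ and is unaffected by failures.

Let the program $\Pi_0(i,j)$ be "$i$ listens to $j$". For $0\le r<d$ and distinct $i,j\notin\{3,\dots,r+3\}$, define $\Pi_{r+1}(i,j)$ as follows:

1. Agent $r+3$ copies $j$.
2. The program $\Pi_r(r+3,i)$ is run $N_r$ times.
3. Agent $i$ copies $r+3$.

By induction, $\Pi_r(i,j)$ replaces $x_i$ by $(1-w_r)x_i+w_rx_j$ and changes no other agent outside $\{3,\dots,r+2\}$, where
$$w_0=\tfrac12,\qquad w_{r+1}=(1-w_r)^{N_r}.$$
Choose $N_r$ minimal such that $w_{r+1}\le2^{-L}$. Then $w_{r+1}\ge2^{-L-1}$ and $N_r\le L2^{L+1}$.

With the attenuated weights, each run of $\Pi_r$ has its own weight $\tilde w_r$. A weight $\tilde w_{r+1}$ is a product of $N_r$ factors of the form $1-\tilde w_r$. Put $u_0=p$ and $u_{r+1}=(L/3)\min\{u_r,1\}$, so that $u_d=u$. We claim that, in every run,
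$$\tilde w_r\le\exp(-u_r)w_r\quad(r\text{ even}),\qquad\tilde w_r\ge\exp(u_r)w_r\quad(r\text{ odd}).\tag{3}$$
This is clear for $r=0$. If $r$ is even, Bernoulli's inequality gives $1-\tilde w_r\ge(1-w_r)^{\exp(-u_r)}$, and so
$$\tilde w_{r+1}\ge w_{r+1}\,2^{L(1-\exp(-u_r))}.$$
If $r$ is odd, it gives $1-\tilde w_r\le(1-w_r)^{\exp(u_r)}$, and so
$$\tilde w_{r+1}\le w_{r+1}\,2^{-L(\exp(u_r)-1)}.$$
Both $1-\exp(-u_r)$ and $\exp(u_r)-1$ are at least $\frac12\min\{u_r,1\}$, and $\frac12\ln2>\frac13$. This proves (3).

Now run $\Pi_d(1,2)$ exactly $N=\lceil\exp((-1)^du/2)/w_d\rceil$ times, and then let agents $3,\dots,m$ copy agent 2. The resulting matrix is $(1-v)S_0+vS_1$, where $1-v$ is the product of the $N$ factors $1-w_d$ or $1-\tilde w_d$. By (3), one of the two versions satisfies
$$v\ge1-\exp(-\exp(u/2)),$$
and the other satisfies $v\le\exp(-u/2)+2^{-L}$. The first is the original version when $d$ is even, and the attenuated version when $d$ is odd.

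Since $u\le L/3$, the program has $\exp(O(L))$ instructions. Replace each copy by $L^2$ listening steps. The length remains $\exp(O(L))$, and each of the two products changes by at most $\exp(O(L))((1+\bar p)/2)^{L^2}$. All errors tend to zero as $u\to\infty$, because $L\ge3u$. ∎

*Theorem 1:* Let $1\le d\le m-2$. Suppose that $\{p_k\}$ is nonincreasing and $p_k(\ln k)^d$ is unbounded. Then there is a chain consisting of listening steps and identity matrices such that:

- (a) if $d$ is even, the chain is ergodic and its link failure model is almost surely non-ergodic;
- (b) if $d$ is odd, the chain is non-ergodic and its link failure model is almost surely ergodic.

*Proof:* For large $n$, apply Lemma 2 with $p=p_n$ and $L=\lfloor(\ln n)/(2c)\rfloor$. The block has length at most $\sqrt n$. It therefore fits between times $n/2$ and $n$, where $p_k\ge p_n$. Along some sequence of values of $n$ we have $u\to\infty$. Pass to a subsequence for which these time intervals are disjoint and the errors $\sigma$ are summable. Place the blocks in their intervals, and use identity matrices elsewhere.

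Consider this chain and its expected failure chain. In one of them the block products tend to $S_1$, so that chain is ergodic. In the other, start from $e_1$ just before a sufficiently late block. Then $x_2$ remains zero, and each block changes $x_1$ by at most its error $\sigma$. Hence $x_1\ge\frac12$ at the end of every later block, and that chain is not ergodic. Lemma 2 identifies which chain is which, and Lemma 1(c) completes the proof. ∎

## IV. ONE-SIDED VARIATION OF PROFILES WITH BOUNDED WIDTH

In Lemma 2, each additional agent amplifies the effect of the failures by a logarithm and reverses its sign. We now prove an upper bound with the same recursive structure.

Fix $3\le t\le n$. For $t\le k<n$, let $P(k)$ be a matrix in which every row is either zero, or stochastic with diagonal entry at least $\gamma$. Let $\mu(n)\ge0$ have total mass at most one, and put $\mu(k)=P(k)^T\mu(k+1)$. Every $\mu(k)$ then has mass at most one.

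*Definition 3:* A *profile* is a sequence $g(t),\dots,g(n)$ in $[0,1]^m$. It has *width at most $w$* if, for every $t\le k<n$, the union of the supports of $g(k)$ and $g(k+1)$ has at most $w$ elements. It is a *subsolution* if $g(k+1)\le P(k)g(k)$ for all these $k$.

The *sources* of a profile are
$$\rho_t(g)=\langle\mu(t),g(t)\rangle,\qquad\rho_{k+1}(g)=\big\langle\mu(k+1),(g(k+1)-P(k)g(k))_+\big\rangle.$$
Its *upward and downward variations* at a time $k<n$ are
$$V_k^\pm(g)=\sum_{i,j}\mu_i(k+1)P_{ij}(k)\,(g_j(k)-g_i(k))_\pm.$$
The variations are subadditive in $g$, and adding a multiple of $e$ to $g(k)$ does not change them. For $b(k)\ge0$, we have
$$V_k^\pm(b)\le\gamma^{-1}\langle\mu(k),b(k)\rangle.\tag{4}$$
For $V_k^+$ this follows from $(b_j-b_i)_+\le b_j$. For $V_k^-$ it follows from $(b_j-b_i)_-\le b_i\le\gamma^{-1}[Pb]_i$, which holds for each nonzero row $i$.

In this section $a\ge1$ is arbitrary, and $C$ denotes constants depending only on $\gamma$, $a$ and the width. They do not depend on $t$ or $n$.

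We use the function $\eta(x)=x-x\ln x$ on $[0,1]$, with $\eta(0)=0$. It is increasing, concave and subadditive. Its tangent at $k^{-a-1}$ gives
$$\frac{\eta(x)}{\ln k}\le(a+1)x+k^{-a-1}\qquad(k\ge3).\tag{5}$$

For the next two lemmas, let $g$ be a subsolution and put $\rho=\rho_t(g)$. The maximum $H_k=\max_ig_i(k)$ is nonincreasing, and we assume $H_k>0$ for $k<n$. Set $z(k)=P(k)g(k)$ and $\delta_k=1-H_{k+1}/H_k$. Define the nonnegative quantities
$$\begin{aligned}
\epsilon_k&=\langle\mu(k+1),\,z(k)-g(k+1)\rangle,\\
J_k&=\langle\mu(k+1),\,\eta(z(k))-P(k)\eta(g(k))\rangle,\\
D_k&=\delta_k\langle\mu(k),g(k)\rangle,
\end{aligned}$$
and let $R_k=\epsilon_k+J_k+D_k$.

*Lemma 3:* We have $\displaystyle\sum_{k=t}^{n-1}\frac{R_k}{\ln k}\le C(\rho+t^{-a})$.

*Proof:* The identity $\epsilon_k=\langle\mu(k),g(k)\rangle-\langle\mu(k+1),g(k+1)\rangle$ gives $\sum_k\epsilon_k\le\rho$ and $\langle\mu(k),g(k)\rangle\le\rho$. Also $\langle\mu(k),g(k)\rangle\le H_k$. Hence
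$$\sum_kD_k\le\sum_k(H_k-H_{k+1})\min\{1,\rho/H_k\}\le\int_0^1\min\{1,\rho/x\}\,dx=\eta(\rho).$$

Put $E_k=\langle\mu(k),\eta(g(k))\rangle$. Jensen's inequality, with any missing mass placed at zero, gives $0\le E_k\le\eta(\rho)$. Subadditivity of $\eta$ and Jensen's inequality give
$$J_k\le E_{k+1}-E_k+\eta(\epsilon_k).$$
Summation by parts shows that $\sum_k(E_{k+1}-E_k)/\ln k\le\eta(\rho)/\ln t$. Altogether,
$$\sum_k\frac{R_k}{\ln k}\le\rho+\frac{2\eta(\rho)}{\ln t}+\sum_k\frac{\eta(\epsilon_k)}{\ln k}.$$
Applying (5) to the last two terms finishes the proof. ∎

The next lemma is the source of the parity effect. It lowers the width by one and exchanges the two variations.

*Lemma 4:* If $g$ has width at most $w\ge1$, there are profiles $y^0,y^1,y^2$ of width at most $w-1$ such that, for $t\le k<n$,
$$\rho_t(y^\nu)\le\rho,\qquad\rho_{k+1}(y^\nu)\le CR_k,\tag{6}$$
$$V_k^\pm(g)\le3\sum_{\nu=0}^2V_k^\mp(y^\nu)+CR_k.\tag{7}$$

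*Proof:* We compose $g$ with three functions that vanish at $0$ and at $H_k$, chosen so that at each point one of them is decreasing. For $\nu=0,1,2$ and $0<x\le H_k$, let
$$\varphi_\nu(x)=\frac x3\Big(2+\cos\big(8\ln x+\tfrac{2\pi\nu}3\big)\Big),\qquad\psi_{\nu,k}(x)=\varphi_\nu(x)\Big(1-\frac x{H_k}\Big).$$
Both functions are set to zero at $x=0$. We have $x/3\le\varphi_\nu(x)\le x$, $|\varphi_\nu'|\le11/3$ and $|\varphi_\nu''(x)|\le24/x$. Therefore
$$|\psi_{\nu,k}'(x)|\le5,\qquad|\psi_{\nu,k}''(x)|\le32/x.\tag{8}$$
For each $x$, some $\nu$ satisfies $\sin(8\ln x+2\pi\nu/3)\ge\frac12$. For this $\nu$ we have $\varphi_\nu'(x)\le-\frac13$, and so
$$\psi_{\nu,k}'(x)\le-\frac13\Big(1-\frac x{H_k}\Big)-\frac x{3H_k}=-\frac13.\tag{9}$$

*Width.* If $H_{k+1}>0$, let $o_k$ be an index maximizing $g(k+1)$. Row $o_k$ of $P(k)$ is then nonzero, so $H_{k+1}\le H_k-\gamma(H_k-g_{o_k}(k))$. Thus
$$1-g_{o_k}(k)/H_k\le\delta_k/\gamma.$$
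If $H_{k+1}=0$, let $o_k$ be any index in the support of $g(k)$. The same inequality holds because $\delta_k=1$.

For $k<n$, obtain $y^\nu(k)$ from $\psi_{\nu,k}(g(k))$ by setting coordinate $o_k$ to zero. Put $y^\nu(n)=0$. Then $0\le y^\nu\le g$, and
$$0\le\psi_{\nu,k}(g(k))-y^\nu(k)\le(\delta_k/\gamma)\,g(k).\tag{10}$$
The index $o_k$ lies in the support of $g(k)$ or of $g(k+1)$, while both $y^\nu(k)$ and $y^\nu(k+1)$ vanish there. Hence $y^\nu$ has width at most $w-1$.

*Sources.* Clearly $\rho_t(y^\nu)\le\rho$ and $\rho_n(y^\nu)=0$. By (8), the function $\psi_{\nu,k}-32\eta$ is convex, and it vanishes at zero. For $k+1<n$, we use $H_{k+1}\le H_k$, the Lipschitz bound and Jensen's inequality, in this order, to get
$$\begin{aligned}
y^\nu(k+1)&\le\psi_{\nu,k}(g(k+1))\\
&\le\psi_{\nu,k}(z(k))+5\big(z(k)-g(k+1)\big)\\
&\le P(k)\psi_{\nu,k}(g(k))+32\big(\eta(z(k))-P(k)\eta(g(k))\big)+5\big(z(k)-g(k+1)\big).
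\end{aligned}$$
Together with (10), this gives $\rho_{k+1}(y^\nu)\le D_k/\gamma+32J_k+5\epsilon_k$, which proves (6).

*Variations.* We claim that, for $0\le x<x'\le H_k$,
$$x'-x\le3\sum_\nu\big(\psi_{\nu,k}(x)-\psi_{\nu,k}(x')\big)_++96\,\frac{(x'-x)^2}{x'}.\tag{11}$$
If $x<x'/2$, the last term alone suffices. Otherwise choose $\nu$ satisfying (9) at $x'$, and apply Taylor's formula with $|\psi_{\nu,k}''|\le64/x'$ on $[x,x']$. This proves (11). Its last term is at most $384(\sqrt{x'}-\sqrt x)^2$.

Consider a nonzero row $i$, and suppress the time index. The inequality $x\ln(x/z)-x+z\ge(\sqrt x-\sqrt z)^2$ yields
$$\eta(z_i)-[P\eta(g)]_i\ge\sum_jP_{ij}(\sqrt{g_j}-\sqrt{z_i})^2.$$
Both sides vanish if $z_i=0$. The right side is at least $\gamma(\sqrt{g_i}-\sqrt{z_i})^2$, so
$$\sum_jP_{ij}(\sqrt{g_j}-\sqrt{g_i})^2\le2(1+\gamma^{-1})\big(\eta(z_i)-[P\eta(g)]_i\big).$$
Now apply (11) to each pair contributing to $V_k^\pm(g)$, and sum with weights $\mu_i(k+1)P_{ij}(k)$. This gives
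$$V_k^\pm(g)\le3\sum_\nu V_k^\mp(\psi_{\nu,k}(g))+CJ_k.$$
By (4) and (10), replacing $\psi_{\nu,k}(g)$ with $y^\nu$ costs at most $CD_k$. This proves (7). ∎

*Theorem 2:* Let $g$ be any profile of width at most $w\ge1$, and let $\omega_k\in[0,1]$ be nonincreasing. For each sign and each $a\ge1$,
$$\sum_{k=t}^{n-1}\frac{\omega_kV_k^\pm(g)}{(\ln k)^{\alpha_\pm(w)}}\le C\Big(\sum_{k=t}^n\omega_k\rho_k(g)+t^{-a}\Big),\tag{12}$$
where $C$ depends only on $\gamma$, $w$ and $a$.

*Proof:* We first show that, for a given width and sign, it suffices to treat subsolutions with $\omega\equiv1$, for all $a$.

Put $r(t)=g(t)$ and $r(k+1)=(g(k+1)-P(k)g(k))_+$. There are diagonal matrices $\Lambda(k)$ with entries in $[0,1]$ such that
$$g(k+1)=\Lambda(k)P(k)g(k)+r(k+1).$$
For $s\in[t,n]$, define $g^s(s)=r(s)$ and $g^s(k+1)=\Lambda(k)P(k)g^s(k)$. Then $g(k)=\sum_{s\le k}g^s(k)$. Each $g^s$ is a subsolution on $[s,n]$ with initial source $\rho_s(g)$. It is dominated by $g$, so it has width at most $w$.

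Apply the special case to each $g^s$, with $a+1$ in place of $a$. By subadditivity and the monotonicity of $\omega$, the left side of (12) is at most $C\sum_{s}\omega_s(\rho_s(g)+s^{-a-1})$. This implies (12).

We now use induction on $w$. Let $g$ be a subsolution, and let $\omega\equiv1$. Once $g(k)$ is zero it stays zero, so by shortening the interval we may assume $H_k>0$ for $k<n$.

Let $w=1$. For each $k$, the vectors $g(k)$ and $g(k+1)$ are supported on one common index $j$. Thus
$$V_k^+(g)=\sum_{i\ne j}\mu_i(k+1)z_i(k)\le\epsilon_k,$$
and $\sum_kV_k^+(g)\le\rho$. For the other sign, the profiles of Lemma 4 are zero. Hence $V_k^-(g)\le CR_k$, and Lemma 3 applies. These are the two required bounds, with exponents $0$ and $1$.

Let $w\ge2$. Apply the induction hypothesis to each $y^\nu$, with the opposite sign and with weights $1/\ln k$. By (2), (6) and (7),
$$\sum_k\frac{V_k^\pm(g)}{(\ln k)^{\alpha_\pm(w)}}\le C\Big(\sum_\nu\sum_k\frac{\rho_k(y^\nu)}{\ln k}+t^{-a}+\sum_k\frac{R_k}{\ln k}\Big)\le C\Big(\rho+t^{-a}+\sum_k\frac{R_k}{\ln k}\Big).$$
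Lemma 3 completes the induction. ∎

## V. SUFFICIENCY OF THE LOGARITHMIC BOUNDS

In this section $\{A(k)\}$ has strong feedback with constant $\gamma$, and $\{B(k)\}$ is a $p$-attenuation of it. The sequence $p_k\le\bar p<1$ need not be monotone. For each sign, consider the condition
$$p_k\le\kappa(\ln k)^{-\alpha_\pm(m-2)}\qquad\text{for all }k\ge3.\tag{$\mathrm H_\pm$}$$
Constants may now depend on $m,\gamma,\bar p$ and $\kappa$.

We first compare the probabilities of hitting a moving set. The set occupies one state and the minimum of the hitting probability occupies another. This leaves a profile of width at most $m-2$.

*Lemma 5:* Let $3\le t\le n$, and let $O(t),\dots,O(n)\subseteq[m]$ satisfy $O(k)\cap O(k+1)\ne\emptyset$ for $t\le k<n$. Fix a starting state. Let $h_A$ be the probability that an $A$-walk on $[t,n]$ satisfies $Z(k)\in O(k)$ for some $k$, and define $h_B$ likewise. Then
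$$h_A\le C(h_B+1/t)\ \text{ under }(\mathrm H_+),\qquad h_B\le C(h_A+1/t)\ \text{ under }(\mathrm H_-).$$

*Proof:* Let $h(\theta)$ be the hitting probability for the chain $A^\theta=B+\theta(A-B)$. It is a polynomial in $\theta$. By Grönwall's inequality, it suffices to show that $(\mathrm H_\pm)$ implies
$$\pm h'(\theta)\le C(h(\theta)+1/t)\qquad(0<\theta<1).\tag{13}$$
Fix $\theta$ and write $h=h(\theta)$. If $h=1$, then $h'(\theta)=0$, so we may assume $h<1$.

Let $P(k)$ be $A^\theta(k)$ with the rows in $O(k+1)$ replaced by zero. Let $\mu(n)$ be the unit mass at the starting state, and define $\mu(k)$ as in Section IV. The vectors of hitting probabilities satisfy
$$f(t)=\mathbf 1_{O(t)},\qquad f(k+1)=P(k)f(k)+\mathbf 1_{O(k+1)}.$$
In particular, $h=\langle\mu(n),f(n)\rangle=\sum_k\langle\mu(k),\mathbf 1_{O(k)}\rangle$. The rows of $A(k)-B(k)$ sum to zero, so differentiation gives
$$h'(\theta)=\sum_{k=t}^{n-1}\ \sum_{i\notin O(k+1)}\ \sum_{j\ne i}\mu_i(k+1)\big(A_{ij}(k)-B_{ij}(k)\big)\big(f_j(k)-f_i(k)\big).$$
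For $i\ne j$ we have $0\le A_{ij}(k)-B_{ij}(k)\le p_kA_{ij}^\theta(k)/(1-\bar p)$. Therefore
$$\pm h'(\theta)\le\frac1{1-\bar p}\sum_kp_kV_k^\pm(f).\tag{14}$$

The minimum $\ell_k=\min_if_i(k)$ is nondecreasing and at most $h$. Let $o_k$ minimize $f(k+1)$. Since $h<1$, we have $o_k\notin O(k+1)$. Strong feedback then gives
$$f_{o_k}(k)-\ell_k\le(\ell_{k+1}-\ell_k)/\gamma.$$
Obtain $g(k)$ from $f(k)-\ell_ke$ by setting to zero the coordinates in $O(k)$ and, if $k<n$, the coordinate $o_k$. Both $g(k)$ and $g(k+1)$ vanish at $o_k$. They also vanish on the nonempty set $O(k)\cap O(k+1)$, which does not contain $o_k$. Thus $g$ has width at most $m-2$.

Write $f(k)=\ell_ke+g(k)+b(k)$. For $k<n$,
$$0\le b(k)\le\mathbf 1_{O(k)}+\gamma^{-1}(\ell_{k+1}-\ell_k)e.$$
Consequently,
$$\sum_{k<n}\langle\mu(k),b(k)\rangle\le(1+\gamma^{-1})h.\tag{15}$$
We also have $g(t)=0$ and $g(k+1)\le P(k)(g(k)+b(k))$. Indeed, both sides vanish on $O(k+1)$, and elsewhere the right side equals $f(k+1)-\ell_ke$. By (15), it follows that $\sum_k\rho_k(g)\le(1+\gamma^{-1})h$.

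Finally, $V_k^\pm(f)\le V_k^\pm(g)+V_k^\pm(b)$. Bound the contribution of $g$ to (14) using $(\mathrm H_\pm)$ and Theorem 2 with $\omega\equiv1$ and $a=1$. Bound the contribution of $b$ using (4) and (15). This proves (13). ∎

*Theorem 3:* Let $\{A(k)\}$ have strong feedback, and let $\{B(k)\}$ be a $p$-attenuation of it, with $p_k\le\bar p<1$.

- (a) Under $(\mathrm H_+)$, if $\{A(k)\}$ is ergodic, then so is $\{B(k)\}$.
- (b) Under $(\mathrm H_-)$, if $\{B(k)\}$ is ergodic, then so is $\{A(k)\}$.

*Proof:* Fix $3\le t\le n$ and two starting states. Say that walks $Z,Z'$ on $[t,n]$ *touch* if $Z(k)=Z'(k')$ for some $k,k'$ with $|k-k'|\le1$. Let $Q(A,B)$ be the probability that an $A$-walk and an independent $B$-walk touch, and use the same notation for the other pairs of chains.

Given $Z'$, touching means that $Z$ hits the sets $O(k)=\{Z'(k'):k'\in[t,n],\ |k-k'|\le1\}$. Consecutive sets intersect. Under $(\mathrm H_+)$, we may therefore apply Lemma 5 to each walk in turn, conditioning on the other. This gives
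$$Q(A,A)\le C\big(Q(B,A)+1/t\big)\le C'\big(Q(B,B)+1/t\big).$$

We next compare touching with meeting for two $B$-walks. Suppose that they have not touched on $[k+1,n]$, and that they are at $i\ne j$ at time $k+1$. They meet at time $k$ with conditional probability
$$q=\sum_lB_{il}(k)B_{jl}(k)\ge\gamma\big(B_{ij}(k)+B_{ji}(k)\big).$$
They touch on $[k,n]$ with conditional probability at most $q+B_{ij}(k)+B_{ji}(k)\le(1+\gamma^{-1})q$. The events "no touch on $[k+1,n]$ and a meeting at time $k$" are disjoint. Hence $Q(B,B)$ is at most $1+\gamma^{-1}$ times the meeting probability. This also holds trivially when the starting states are equal.

Meeting implies touching, so taking the minimum over starting states gives
$$M_A(t,n)\le C\big(M_B(t,n)+1/t\big)\qquad(3\le t\le n).$$
If $\{B(k)\}$ is not ergodic, Lemma 1(b) shows that the right side tends to zero as $t\to\infty$, uniformly in $n$. By Lemma 1(a), $\{A(k)\}$ is not ergodic either. This proves (a).

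Part (b) follows by exchanging $A$ and $B$ in this argument and using the second inequality of Lemma 5. ∎

## VI. NECESSARY AND SUFFICIENT CONDITIONS

Combining Sections III and V gives the main result.

*Theorem 4 (Parity Theorem):* Let $m\ge3$, and let $\{p_k\}$ be a nonincreasing sequence in $[0,1)$.

- (a) The link failure model of every ergodic $m\times m$ chain with strong feedback is almost surely ergodic if and only if
$$p_k=O\big((\ln k)^{-(2\lfloor m/2\rfloor-2)}\big).$$
- (b) The link failure model of every non-ergodic $m\times m$ chain with strong feedback is almost surely non-ergodic if and only if
$$p_k=O\big((\ln k)^{-(2\lceil m/2\rceil-3)}\big).$$

*Proof:* The two exponents are $\alpha_+(m-2)$ and $\alpha_-(m-2)$. Sufficiency follows from Theorem 3, with $\bar p=p_0$ and $B(k)=\mathsf E[U(k)]$, together with Lemma 1(c). Necessity follows from Theorem 1 with $d=\alpha_\pm(m-2)$. The only case with $d=0$ is part (a) for $m=3$, where the condition always holds. ∎

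The sufficiency proof does not use monotonicity. It also allows different links to have different failure probabilities, provided that all are at most $p_k\le\bar p<1$.

Thus, under strong feedback, failure probabilities bounded away from one never destroy ergodicity on three agents. If $p_k=(\ln(k+3))^{-2}$, failures cannot destroy ergodicity on five agents, but they can on six. The same probabilities cannot create ergodicity on four agents, but they can on five.

*Remark 1:* The diagonal assumption cannot simply be dropped. Let every $A(k)$ be the cyclic shift on $[m]$, so that the chain is not ergodic. The expected failure matrices are circulant, with eigenvalues $p_k+(1-p_k)\zeta$, where $\zeta^m=1$. Their squared moduli are $1-2p_k(1-p_k)(1-\operatorname{Re}\zeta)$. Failures therefore create ergodicity whenever $p_k\le\bar p<1$ and $\sum_kp_k=\infty$.

## VII. IMPLICATIONS

### A. Link Failures in Random Models

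The underlying chain may itself be random, with arbitrary dependence over time.

*Corollary 1:* Let $\{W(k)\}$ be a random chain that almost surely has strong feedback and is independent of the failure process. If $p_k\le\bar p<1$ and $p_k=O((\ln k)^{2-m})$, then the ergodicity events of $\{W(k)\}$ and of its link failure model coincide up to a null set.

*Proof:* Both $(\mathrm H_+)$ and $(\mathrm H_-)$ hold. Condition on $\{W(k)\}$, and apply Theorem 3 and Lemma 1(c). ∎

### B. Relative Perturbations of the Weights

For absolute errors, the summability assumption in the approximation lemma cannot be replaced by $\ell_q$-summability for any $q>1$ [10]. Relative errors can be far larger.

*Corollary 2:* Let $\{A(k)\}$ and $\{A'(k)\}$ have strong feedback, and suppose that
$$|A_{ij}(k)-A'_{ij}(k)|\le\varepsilon_k\max\{A_{ij}(k),A'_{ij}(k)\}\qquad(i\ne j).$$
If $\varepsilon_k=O((\ln k)^{2-m})$, then both chains are ergodic or neither is. For every nonincreasing sequence $\{\varepsilon_k\}$ in $[0,1)$ that violates this bound, the conclusion fails for some such pair.

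*Proof:* Discard finitely many matrices so that $\varepsilon_k\le\frac12$. The stochastic chain with off-diagonal entries $\min\{A_{ij}(k),A'_{ij}(k)\}$ is an $\varepsilon$-attenuation of both chains. By Theorem 3, its ergodicity is equivalent to that of each of them. For sharpness, take the chain of Theorem 1 with $d=m-2$ and $p_k=\varepsilon_k$, together with its expected failure chain. ∎

For example, take a chain with strong feedback. At each large time $k$, truncate the off-diagonal weights to $\lceil(m-2)\log_2\ln k\rceil$ significant binary digits, and add the remainders to the diagonal. This does not change whether the chain is ergodic.

### C. Equal-Neighbor Averaging on Arbitrary Graphs

In the equal-neighbor rule, each agent averages its own value uniformly with those of its in-neighbors. Random subgraphs of regular directed graphs were treated in [9, Lemma 6]. We now allow arbitrary directed graphs $G_k$ on $[m]$, and delete each edge of $G_k$ independently with probability $p_k$.

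*Corollary 3:* Let $\{p_k\}$ be nonincreasing in $[0,1)$. The deletions almost surely preserve ergodicity of the equal-neighbor chain for every sequence $\{G_k\}$ if and only if the bound in Theorem 4(a) holds. They almost surely preserve non-ergodicity for every sequence if and only if the bound in Theorem 4(b) holds.

*Proof:* The original chain has strong feedback with $\gamma=1/m$, and the rows of the random chain are independent. Suppose that agent $i$ has $N\ge1$ in-neighbors in $G_k$. A retained in-neighbor receives weight at least $1/(N+1)$, so its expected weight is at least $(1-p_k)/(N+1)$. The self-weight is always at least $1/(N+1)$. By symmetry, each in-neighbor therefore has expected weight at most $1/(N+1)$.

Hence the expected chain is a $p$-attenuation of the original, and Theorem 3 and Lemma 1(c) give sufficiency. The chains of Theorem 1 are equal-neighbor chains of graphs with at most one edge. For these graphs, edge deletion coincides with (1), which gives necessity. ∎

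## VIII. CONCLUSION

We determined how rare independent link failures must be to leave ergodicity intact, and how rare they must be to leave non-ergodicity intact. The answers hold for chains with strong feedback on $m\ge3$ agents and for nonincreasing failure probabilities, without any balance assumption. The first threshold is an even power of $1/\ln k$ and the second is an odd power. In both the examples and the upper bound, each additional agent contributes one logarithm and one change of sign. We have not optimized the constants, and we have not treated chains that satisfy only the weak feedback property of [9].

## REFERENCES

[1] A. Aghajan and B. Touri, *Distributed optimization over dependent random networks*, arXiv:2010.01956.

[2] J. Brody and E. Verbin, *The coin problem and pseudorandomness for branching programs*, Proceedings of the 51st IEEE Symposium on Foundations of Computer Science, 2010.

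[3] S. Chatterjee and E. Seneta, *Towards consensus: Some convergence theorems on repeated averaging*, Journal of Applied Probability **14** (1977), 89–97.

[4] D. Griffeath, *Uniform coupling of non-homogeneous Markov chains*, Journal of Applied Probability **12** (1975), 753–762.

[5] R. Parasnis, M. Franceschetti, and B. Touri, *Towards a Perron-Frobenius theorem for strongly aperiodic stochastic chains*, arXiv:2204.00573.

[6] C. A. O'Cinneide, *Entrywise perturbation theory and error analysis for Markov chains*, Numerische Mathematik **65** (1993), 109–120.

[7] L. Saloff-Coste and J. Zúñiga, *Merging and stability for time inhomogeneous finite Markov chains*, Surveys in Stochastic Processes, European Mathematical Society, 2011.

[8] J. Steinberger, *The distinguishability of product distributions by read-once branching programs*, Proceedings of the 28th IEEE Conference on Computational Complexity, 2013.

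[9] B. Touri and A. Nedić, *When infinite flow is sufficient for ergodicity*, Proceedings of the 49th IEEE Conference on Decision and Control, 2010.

[10] B. Touri and A. Nedić, *On approximations and ergodicity classes in random chains*, IEEE Transactions on Automatic Control **57** (2012), 2718–2730; arXiv:1009.0851.

[11] B. Touri and A. Nedić, *Product of random stochastic matrices*, IEEE Transactions on Automatic Control **59** (2014), 437–448.

[12] L. G. Valiant, *Short monotone formulae for the majority function*, Journal of Algorithms **5** (1984), 363–366.
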